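\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks[4]

\begin{document}

\title{Covert Gaussian Multi-Access When the Warden Can Decode the Non-Covert User:\\ Throughput $n^{3/4+o(1)}$ for Non-Integer Gain Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian multi-access channel with two covert users, one non-covert user, and a warden who hears the non-covert user at least as well as the legitimate receiver does. This warden can decode the non-covert message whenever the covert users are silent. A common model simply gives it that message, which limits the covert throughput to $O(\sqrt n)$ nats in $n$ channel uses. We show that this step changes the order of growth. Suppose that the warden knows all codebooks but is not given the uniformly distributed message, and that the normalized gains of the covert users are not integers. Then each covert user can send $n^{3/4}/\log^2 n$ nats with vanishing average error probability and vanishing divergence at the warden. The non-covert user, who does not know whether the others are active, still attains its single-user capacity. The three encoders are designed jointly, are deterministic, and use no secret key. Conversely, with a deterministic non-covert encoder no code exceeds $O(n^{3/4})$ nats, even with unlimited keys. If that encoder has $n^{\rho}$ nats of local randomness, $0\le\rho\le1$, the optimal throughput exponent on the same channels is $\max\{3/4,(1+\rho)/2\}$.
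\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} device that wishes to remain undetected usually shares its channel with ordinary traffic, and one would like to know how much cover this traffic provides. Receiver noise alone hides only $O(\sqrt n)$ nats in $n$ channel uses. This \emph{square-root law} was found for Gaussian channels in \cite{bash}, sharpened in \cite{bloch,wang}, and extended to multi-access channels (MACs) in \cite{arumugam}. It can be overcome with interference that the warden cannot resolve, such as the random noise of an uninformed jammer \cite{sobers} or a channel state known to the transmitter \cite{lee}.

Ordinary traffic is different: it consists of codewords from a public codebook, and a well-placed warden can decode it. Bounhar, Sarkiss, and Wigger \cite{bsw1,bsw2,bsw3} studied discrete MACs with covert and non-covert users under the assumption that the warden is given the non-covert message. They found that the non-covert user can improve the constant in the square-root law. For Gaussian channels, Ahmadi \emph{et al.} \cite{ahmadi} recently obtained a square-root law against a warden that cancels the public signal, assuming that the residual is the covert signal plus independent Gaussian noise. It is observed in \cite[Footnote 1]{bsw2} that revealing the message can only strengthen the warden. One might expect it to make no difference when the warden can decode the message by itself.

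This paper shows that on the Gaussian version of the three-user MAC of \cite{bsw2} the difference is polynomial in $n$. Assume that the normalized gains of the covert users are not integers and that the non-covert encoder is deterministic. Against a warden who is at least as good as the receiver on the non-covert link, but is not given the message, the optimal covert throughput lies between $n^{3/4}/\log^2n$ and $O(n^{3/4})$. The lower bound needs no key, no local randomness, and no uncertainty about the channel. It holds even if the warden has a higher signal-to-noise ratio than the receiver on all three links. On the same channels we also determine how the throughput exponent rises from $3/4$ to $1$ as the non-covert user acquires local randomness and turns into a jammer.

In our scheme, the covert signal makes one non-covert codeword look like another. Aligning lattice signals at an eavesdropper while keeping them separable at the receiver is a known way to obtain secrecy \cite{heyener,xie}. We also borrow the ideas of transmitting in one of many slots \cite{timing} and of hiding in the fluctuations of a count \cite{soltani}. Covertness demands more than alignment, because the sum must have the \emph{distribution} of a uniformly chosen codeword. The main new ingredient is a construction that achieves this. The converse averages independent copies of the warden's observation, a device reminiscent of the sampling argument of Croot and Sisask \cite{croot}.

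\section{Notation}
Logarithms are natural, and $[k]\triangleq\{1,\ldots,k\}$. We write $\KL(P\|Q)$ for the Kullback--Leibler divergence, $\mathbb V(P,Q)\triangleq\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$ for the variational distance, and $P^{\otimes k}$ for a product distribution. The symbol $\odot$ denotes the componentwise product, $\|\cdot\|$ the Euclidean norm, and $\preceq$ the positive semidefinite order. Asymptotic notation refers to $n\to\infty$, with constants that may depend on the channel parameters. Standard facts from \cite{cover} are used without further reference.

\section{Problem Statement}
Users 1 and 2 are covert and User 3 is non-covert. The legitimate receiver and the warden observe, respectively,
\begin{align}
Y^n&=h_1X_1^n+h_2X_2^n+X_3^n+N^n,\\
Z^n&=X_1^n+X_2^n+X_3^n+\sigma \tilde N^n,
\end{align}
where $N^n$ and $\tilde N^n$ are standard Gaussian vectors independent of the inputs, and $\sigma>0$. Every real Gaussian MAC with nonzero gains takes this form after scaling. The \emph{normalized gain} $h_\ell$ is the ratio of the gains of Users $\ell$ and 3 at the receiver, divided by the same ratio at the warden. Each codeword of User $\ell$ has squared norm at most $n\mathsf P_\ell$, where $\mathsf P_\ell>0$.

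The messages $W_\ell$, $\ell\in\{1,2,3\}$, are uniform over $[\mathsf M_\ell]$. Each covert user may share a finite key $S_\ell$ with the receiver. User 3 may have local randomness $C_3$, uniform over $[\mathsf G]$ and known to nobody else. All these variables are independent. The main case is $\mathsf G=1$, a deterministic non-covert encoder as in \cite{bsw2}.

\textit{\underline{Under $\mathcal H=0$:}} The covert inputs are $X_1^n=X_2^n=0^n$, and User 3 sends $X_3^n=x_3^n(W_3,C_3)$. The receiver guesses $W_3$ from $Y^n$, with average error probability $P_{e,0}$.

\textit{\underline{Under $\mathcal H=1$:}} User $\ell\in\{1,2\}$ sends $X_\ell^n=x_\ell^n(W_\ell,S_\ell)$. User 3 does not know the hypothesis and sends the same codeword as before. The receiver guesses $(W_1,W_2,W_3)$ from $(Y^n,S_1,S_2)$, with average error probability $P_{e,1}$.

The warden knows the channel and all encoding functions, and it observes only $Z^n$. Let $\widehat Q^n_{\mathcal H}$ be the law of $Z^n$ under hypothesis $\mathcal H$. Covertness is measured by
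\begin{equation}
\delta_n\triangleq\KL\big(\widehat Q_1^n\,\big\|\,\widehat Q_0^n\big).
\end{equation}

If $\sigma\le1$, the warden can simulate the receiver under $\mathcal H=0$, so it can decode $W_3$ with error probability at most $P_{e,0}$. For comparison, suppose that $\mathsf G=1$ and that the warden is \emph{given} $W_3$. It then subtracts $X_3^n$, and bounded divergence forces $\E\|X_1^n+X_2^n\|^2=O(\sqrt n)$ as in \cite{wang}. Since the two inputs are independent, reliable communication then requires $\log\mathsf M_\ell=O(\sqrt n)$ for $\ell\in\{1,2\}$.

\section{Coding Scheme, Main Results, and an Example}

\subsection{Coding Scheme}\label{sec:scheme}
Assume $h_1,h_2\notin\mathbb Z$, and let $\theta>0$ be the smaller of their distances to $\mathbb Z$. The scheme multiplexes three phases. In Phase $\ell\in\{1,2\}$, only Users $\ell$ and 3 transmit. These two phases use the same codes and take $o(n)$ time and energy. In Phase 3, User 3 transmits alone with a capacity-achieving code.

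Each of the first two phases consists of $m$ slots. In every slot User 3 sends a lattice word, which is usually of a kind called \emph{fresh} and occasionally of a kind called \emph{used}. The covert user adds a binary word to one slot, so that a fresh word comes to look like a used one.

Two obstacles arise because $W_3$ is uniform. First, all used words are equally likely, so the sum of the two signals must be almost uniform on a set. Lemma~\ref{lem:flat} arranges this. Second, the sum has more entropy than the fresh lattice word, whereas used words have to be fewer than fresh ones. We therefore attach to every fresh lattice word a weak \emph{label} that carries further message bits and is scrambled by the lattice word. After the covert addition, the warden no longer knows how to descramble the label, which disappears in its noise.

Up to logarithmic factors, the lattice word consists of $\kappa$ cells of dimension $d$. Each cell costs User 3 energy $d^2$, hosts $d$ covert bits, and needs a constant number of label bits. The power constraint requires $\kappa d^2\lesssim n$, and hiding the label requires $\kappa\lesssim\sqrt n$. This gives the throughput $\kappa d\approx n^{3/4}$.

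\textit{\underline{Code construction:}} Throughout, $n$ is sufficiently large. Set
\begin{gather}
\omega\triangleq\frac1{\log\log n},\qquad m\triangleq\Big\lceil\frac{\log n}{\omega^2}\Big\rceil,\qquad \eta\triangleq\frac{\omega}{\log n},\qquad \nu\triangleq\Big\lfloor\frac{\omega n}{m}\Big\rfloor,\qquad \kappa\triangleq\lfloor\omega\sqrt\nu\rfloor,\\
d\triangleq\Big\lfloor\frac{\omega}{\log n}\sqrt{\frac{n}{m\kappa}}\Big\rfloor,\qquad q\triangleq\Big\lceil\frac{200}{\sigma^2}\Big\rceil+3,\qquad b\triangleq2q\kappa,\qquad \Delta\triangleq\frac{4\sqrt{\log n}}{\theta}.\label{eq:par2}
\end{gather}
Then $b\ge8\kappa$ and
\begin{equation}\label{eq:cond}
\kappa\ge n^{1/3},\qquad d\ge2\log n,\qquad m\kappa d^2\log^2n\le\omega^2n .
\end{equation}
We view a vector in $(\mathbb Z^{1+d})^\kappa$ as a string of $\kappa$ \emph{cells}. Let $\mathcal X_a$ be the set of vectors in which exactly $a$ cells belong to $\mathcal A\triangleq\{1\}\times\{0,1\}^d$ and all other cells are zero. Notice that $|\mathcal X_a|\ge2^{ad}$.

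\begin{lemma}\label{lem:flat}
Assume \eqref{eq:cond}. For large $n$ there exist an integer $a\in[\omega\kappa/8,\kappa]$, disjoint nonempty sets $\mathcal U_0,\mathcal U_1,\mathcal U_2\subset(\mathbb Z^{1+d})^\kappa$ of vectors with squared norm $O(\kappa d^2\log n)$, and a pmf $p_0$ on $\mathcal U_0$ with the following properties. Let $\Lambda_0\sim p_0$, $\Lambda_1$ uniform on $\mathcal U_1$, and $X$ uniform on $\mathcal X_a$ be independent.
\begin{enumerate}
\item[(i)] $e^{-\kappa}\le|\mathcal U_1|\,p_0(\lambda)\le e^{\kappa}$ for all $\lambda\in\mathcal U_0$, and $|\mathcal U_2|\le e^\kappa|\mathcal U_1|$.
\item[(ii)] $\Pr(\Lambda_j+X\notin\mathcal U_{j+1})\le n^{-5}$ for $j\in\{0,1\}$.
\item[(iii)] The law of $\Lambda_0+X$ conditioned on $\Lambda_0+X\in\mathcal U_1$ has divergence at most $4\omega$ from the uniform pmf on $\mathcal U_1$.
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{sec:flat}. By \eqref{eq:cond}, the integer $a$ satisfies
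\begin{equation}\label{eq:ad}
ad/\kappa\ge\omega d/8\to\infty .
\end{equation}

Since $b=o(\nu)$, the Gilbert--Varshamov bound provides $\lfloor e^b\rfloor$ words $c(1),c(2),\ldots\in\{\pm1\}^\nu$ with pairwise Hamming distances at least $\nu/4$. For $\lambda\in\mathcal U_0$ and $y\in\{0,\ldots,q-1\}^b$, define the label signals
\begin{align}
\psi_1(\lambda,v)&\triangleq\sqrt{16b/\nu}\;c(v)\odot\mathsf r_1(\lambda), & v&\in[\mathsf L_1(\lambda)], & \mathsf L_1(\lambda)&\triangleq\big\lceil2^b|\mathcal U_1|\,p_0(\lambda)/\eta\big\rceil,\\
\psi_2(y,v)&\triangleq\sqrt{40\kappa/\nu}\;c(v)\odot\mathsf r_2(y), & v&\in[\mathsf L_2], & \mathsf L_2&\triangleq\lceil e^{3\kappa}\rceil .
\end{align}
Here $\mathsf r_1$ and $\mathsf r_2$ are fixed public maps into $\{\pm1\}^\nu$, chosen in Section~\ref{sec:div}. Lemma~\ref{lem:flat}(i) and $b\ge8\kappa$ give
\begin{equation}\label{eq:L}
e^\kappa\le2^b|\mathcal U_1|\,p_0(\lambda)/\eta\le\mathsf L_1(\lambda)\le e^b,\qquad \mathsf L_2\le e^{4\kappa},
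\end{equation}
so there are enough words $c(v)$.

A slot has four blocks: a cell block of length $\kappa(d+1)$, a marker block of length $b$, and two label blocks of length $\nu$. The slot codebook of User 3 is the concatenation of three lists.
\begin{itemize}
\item The \emph{fresh} list $\mathcal L_0$ contains the words
\[\big(\Delta\lambda,\ 2\Delta y,\ \psi_1(\lambda,v_1),\ \psi_2(y,v_2)\big)\]
for all $\lambda\in\mathcal U_0$, $y\in\{0,\ldots,q-1\}^b$, $v_1\in[\mathsf L_1(\lambda)]$, and $v_2\in[\mathsf L_2]$.
\item The \emph{used} list $\mathcal L_1$ contains the words
\[\big(\Delta\lambda,\ \Delta\zeta,\ 0^\nu,\ \psi_2(\lfloor\zeta/2\rfloor,v_2)\big)\]
for all $\lambda\in\mathcal U_1$, $\zeta\in\{0,\ldots,2q-1\}^b$, and $v_2\in[\mathsf L_2]$. The floor is taken componentwise.
\item The \emph{reserve} list $\mathcal L_2$ contains $\lceil n^{-2}|\mathcal L_1|\,p_2(\lambda,\zeta')\rceil$ copies of each word $(\Delta\lambda,\Delta\zeta',0^\nu,0^\nu)$. Here $p_2$ is the law of $(\Lambda_1+X,\zeta+u)$ conditioned on $\Lambda_1+X\in\mathcal U_2$, where $\zeta$ and $u$ are uniform on $\{0,\ldots,2q-1\}^b$ and $\{0,1\}^b$, independently of each other and of $(\Lambda_1,X)$.
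\end{itemize}
The second label and the reserve list control the divergence in the rare event that the covert user picks a slot whose word is already used.

\textit{\underline{Encoding:}} The message $W_3$ consists of one index into the slot codebook for each of the $2m$ slots, together with the message of Phase 3. The message of User $\ell\in\{1,2\}$ is a triple
\begin{equation}
W_\ell=(i,x,u)\in[m]\times\mathcal X_a\times\{0,1\}^b .
\end{equation}
Under $\mathcal H=1$, this user sends $(\Delta x,\Delta u,0^\nu,0^\nu)$ in slot $i$ of Phase $\ell$ and zeros elsewhere.

\textit{\underline{Decoding:}} Under either hypothesis, the receiver proceeds as follows.
\begin{enumerate}
\item In the cell and marker blocks of Phase $\ell$, it rounds each output to the nearest point of $\Delta(\mathbb Z\cup(\mathbb Z+h_\ell))$. Since $h_\ell\notin\mathbb Z$, this point determines both the integer sent by User 3 and the bit sent by User $\ell$. The bits determine $W_\ell$.
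\item In each slot, the vector $\lambda$ identifies the list. For a fresh or used word, the receiver now knows the scrambling sequences and decodes the labels by minimum distance. For a reserve word it declares an error.
\item It decodes Phase 3 with the single-user decoder.
\end{enumerate}

\subsection{Generalization of the Coding Scheme}\label{sec:gen}
Suppose that User 3 has $\mu_n$ nats of local randomness, where $\sqrt n\le\mu_n\le n$. The randomness can then play the role of the labels. We replace $\kappa$ by $\lfloor\mu_n/\log^6n\rfloor$ and define $d$ and $b$ by \eqref{eq:par2}. Condition \eqref{eq:cond} still holds.

We delete both label blocks from all words but keep all list entries, so that words are now repeated. Let $\mathsf g\triangleq\lceil e^{2b}\rceil$. We append fewer than $\mathsf g$ copies of one reserve word to $\mathcal L_2$ to make the size of the slot codebook divisible by $\mathsf g$. We then order the entries so that equal words are adjacent, and cut the codebook into consecutive groups of $\mathsf g$ entries. In each slot, $W_3$ selects a group and $C_3$ selects an entry within it. The receiver recovers the word as in Step 1 and outputs the first group that contains it.

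\subsection{Main Results}
\begin{theorem}[Achievability]\label{th:ach}
Let $h_1,h_2\notin\mathbb Z$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] There is a sequence of codes without keys and with $\mathsf G=1$ such that
\begin{equation}\label{eq:good}
P_{e,0}\to0,\qquad P_{e,1}\to0,\qquad\delta_n\to0,
\end{equation}
such that $\frac1n\log\mathsf M_3\to\frac12\log(1+\mathsf P_3)$, and such that for all large $n$
\begin{equation}
\log\mathsf M_\ell\ge\frac{n^{3/4}}{\log^2n},\qquad\ell\in\{1,2\}.
\end{equation}
\item[(b)] For any sequence $\sqrt n\le\mu_n\le n$, the same holds with $\log\mathsf G\le\mu_n$ and $\log\mathsf M_\ell\ge\sqrt{n\mu_n}/\log^5n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Converse]\label{th:conv}
Let $0<\sigma\le1$, $h_1,h_2\in\mathbb R$, and $\gamma\in(0,1)$. There is a constant $C$, depending only on $\gamma,h_1,h_2,\mathsf P_3$, with the following property. Every code, with keys of any size, that satisfies $\log\mathsf G\le n$ and
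\begin{equation}\label{eq:gamma}
P_{e,0}+P_{e,1}+\mathbb V\big(\widehat Q_1^n,\widehat Q_0^n\big)\le1-\gamma
\end{equation}
also satisfies
\begin{equation}\label{eq:conv}
\log\mathsf M_\ell\le C\sqrt{n\,(\sqrt n+\log\mathsf G)},\qquad\ell\in\{1,2\}.
\end{equation}
If $h_\ell=1$, then moreover $\log\mathsf M_\ell\le C(\sqrt n+\log\mathsf G)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv}.
\end{IEEEproof}

Together, the two theorems determine the throughput exponents.

\begin{theorem}\label{th:exp}
Let $0<\sigma\le1$, $h_1,h_2\notin\mathbb Z$, $\rho\in[0,1]$, and $e_1,e_2,R_3\ge0$. A sequence of codes satisfying \eqref{eq:good} and
\[\log\mathsf G\le n^\rho,\qquad \log\mathsf M_\ell\ge n^{e_\ell-o(1)}\ \ (\ell\in\{1,2\}),\qquad\log\mathsf M_3\ge n(R_3-o(1))\]
exists if, and only if,
\begin{equation}
e_1,e_2\le\max\Big\{\frac34,\frac{1+\rho}2\Big\}\qquad\text{and}\qquad R_3\le\frac12\log(1+\mathsf P_3).
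\end{equation}
The region is the same with unlimited keys as without keys.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{th:ach}(a) for $\rho\le1/2$, and from Theorem~\ref{th:ach}(b) with $\mu_n=n^\rho$ otherwise. For necessity, Pinsker's inequality and \eqref{eq:good} give \eqref{eq:gamma} with $\gamma=1/2$ for large $n$, so Theorem~\ref{th:conv} bounds $e_1$ and $e_2$. The bound on $R_3$ is the single-user converse under $\mathcal H=0$.
\end{IEEEproof}

\subsection{Example}
Take $h_1=h_2=1/2$ and $\sigma=1/10$. The warden has an advantage of $20$ dB on the non-covert link and of about $26$ dB on both covert links. If it is given the non-covert codeword, the covert throughput is $O(\sqrt n)$ however long the keys are. If it has to decode that codeword, the throughput is $n^{3/4+o(1)}$ without any key. Up to $\sqrt n$ nats of local randomness at User 3 leave this exponent unchanged, and by \eqref{eq:conv} a positive covert rate would require local randomness of positive rate.

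\section{Proof of Theorem~\ref{th:ach}}\label{sec:ach}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{sec:flat}
\textit{Step 1: A set that is rarely left.} Put $\beta\triangleq6000\,d\log n$ and
\begin{equation}
\mathcal D\triangleq\big\{(j,z)\in\mathbb Z\times\mathbb Z^d:\ 0\le j\le16d,\ \|z\|^2\le j\beta\big\}.
\end{equation}
We call $j$ the \emph{height} of the cell $(j,z)$. Elements of $\mathcal D$ have squared norm $O(d^2\log n)$. Let $\pi$ be the pmf that is proportional to $2^{-j}$ on $\mathcal D$ and vanishes elsewhere. We claim that
\begin{equation}\label{eq:exit}
\pi\{\lambda:\lambda+x\notin\mathcal D\}\le n^{-10}\qquad\text{for every }x=(1,x')\in\mathcal A.
\end{equation}
Since $\|x'\|^2\le d\le\beta/2$, a cell $(j,z)\in\mathcal D$ can leave $\mathcal D$ only if $\langle z,x'\rangle>\beta/4$ or $j=16d$.

Under $\pi$, given $j$ and the absolute values of the entries of $z$, the signs of the nonzero entries are independent and uniform. As $\|z\|^2\le16d\beta$, Hoeffding's inequality bounds the probability of the first event by $e^{-\beta/(512d)}\le n^{-11}$.

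For the second event, let $N_j$ be the number of integer points in the centered ball of radius $\sqrt{j\beta}$. By the usual volume argument, the ball of radius $4\sqrt{d\beta}$ can be covered by $17^d$ balls of radius $\sqrt{d\beta}/2$. Each of them contains at most $N_d$ integer points, since these points lie within distance $\sqrt{d\beta}$ of any one of them. Hence
\[\pi\{j=16d\}\le\frac{2^{-16d}N_{16d}}{2^{-d}N_d}\le(17\cdot2^{-15})^d\le2^{-10d}\le n^{-13}.\]
This proves \eqref{eq:exit}.

\textit{Step 2: An exact deconvolution.} Let $f=0$ outside $\mathcal D$, and define $f$ on $\mathcal D$ by induction on the height:
\begin{equation}\label{eq:f}
f(\lambda)\triangleq1-\omega2^{-d}\sum_{x\in\mathcal A}f(\lambda-x).
\end{equation}
By the same induction, $1-\omega\le f\le1$ on $\mathcal D$. Put $\varrho(0)\triangleq1$ and $\varrho(x)\triangleq\omega2^{-d}$ for $x\in\mathcal A$, and let
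\begin{equation}
J(\lambda,x)\triangleq\pi(\lambda+x)\,f(\lambda)\,\varrho(x),\qquad\lambda\in\mathcal D,\ x\in\{0\}\cup\mathcal A .
\end{equation}
By \eqref{eq:f}, the sum of $J$ over all pairs with $\lambda+x=\lambda'$ equals $\pi(\lambda')$. Thus $J$ is a pmf, and under $J$ the sum $\lambda'=\lambda+x$ has law $\pi$. Given $\lambda'$, the event $x\neq0$ has probability $1-f(\lambda')\le\omega$.

Let $\chi(\lambda)$ be the fraction of $x\in\mathcal A$ with $\lambda+x\notin\mathcal D$, so that $\E_\pi\chi\le n^{-10}$. For all other $x\in\mathcal A$ we have $\pi(\lambda+x)=\pi(\lambda)/2$. The first marginal of $J$ is therefore
\[J(\lambda)=\pi(\lambda)f(\lambda)\Big(1+\frac\omega2\big(1-\chi(\lambda)\big)\Big).\]
Write $\bar f\triangleq\E_\pi f$ and $\pi_f\triangleq\pi f/\bar f$. Summing the last display over $\lambda$ gives $1=\bar f(1+\omega/2)-\frac\omega2\E_\pi[f\chi]$. Together with $1-\omega\le f\le 1$, this yields
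\begin{equation}\label{eq:marg}
1-\bar f\ge\frac\omega4,\qquad J(\lambda)\le(1+n^{-10})\,\pi_f(\lambda),\qquad\pi_f\le2\pi .
\end{equation}

\textit{Step 3: Fixing the height and the number of active cells.} Let $(\Lambda,\tilde X)\sim J^{\otimes\kappa}$ and $\Lambda'\triangleq\Lambda+\tilde X$. Let $T$ be the total height of $\Lambda'$ and $A$ the number of nonzero cells of $\tilde X$. Denote by $\mathcal S_t$ the set of vectors in $\mathcal D^\kappa$ of total height $t$. Since $\Lambda'\sim\pi^{\otimes\kappa}$, the vector $\Lambda'$ is uniform on $\mathcal S_t$ given $T=t$. We show that further conditioning on $A$ changes this law only slightly.

We use \cite[Theorem 1]{khj}: if $P$ is the law of a sum of independent Bernoulli variables with parameters $\alpha_c<1$ and $s=\sum_c\alpha_c>0$, then
\[\KL\big(P\,\|\,\mathrm{Poi}(s)\big)\le\frac1s\sum_c\frac{\alpha_c^3}{1-\alpha_c}.\]
Given $\Lambda'$, the variable $A$ is such a sum with $\alpha_c=1-f(\Lambda'_c)\le\omega$. Put $\bar s\triangleq\E s=\kappa(1-\bar f)$. Then
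\begin{align*}
\KL\big(P_{A|\Lambda'}\,\|\,\mathrm{Poi}(\bar s)\big)&=\KL\big(P_{A|\Lambda'}\,\|\,\mathrm{Poi}(s)\big)+s\log\frac s{\bar s}-s+\bar s
\le\frac{\omega^2}{1-\omega}+\frac{(s-\bar s)^2}{\bar s},
\end{align*}
and the bound also holds when $s=0$. The $\alpha_c$ are i.i.d.\ with values in $[0,\omega]$, so $\operatorname{Var}(s)\le\omega\bar s$. Since $T$ is a function of $\Lambda'$, we obtain
\begin{equation}
I(A;\Lambda'|T)\le I(A;\Lambda')\le\E\,\KL\big(P_{A|\Lambda'}\,\|\,\mathrm{Poi}(\bar s)\big)\le2\omega .
\end{equation}
Consider the following three conditions on a realization $(t,a)$ of $(T,A)$:
\begin{equation}\label{eq:ta}
\KL\big(P_{\Lambda'|T=t,A=a}\,\|\,P_{\Lambda'|T=t}\big)\le4\omega,\qquad a\ge\frac{\omega\kappa}8,\qquad\Pr(T=t,A=a)\ge n^{-3}.
\end{equation}
The first holds with probability at least $1/2$ by Markov's inequality. The second holds with probability tending to one, because $A$ is binomial with mean at least $\omega\kappa/4\to\infty$. The third holds with probability at least $1-1/n$, because $(T,A)$ takes at most $n^2$ values. We fix a pair $(t,a)$ that satisfies all three.

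\textit{Step 4: Verification.} Set $\mathcal U_0\triangleq\mathcal S_{t-a}$, $\mathcal U_1\triangleq\mathcal S_t$, and $\mathcal U_2\triangleq\mathcal S_{t+a}$, and let $p_0$ be $\pi_f^{\otimes\kappa}$ conditioned on $\mathcal U_0$.

Given $(T,A)=(t,a)$, the pair $(\Lambda,\tilde X)$ has a pmf proportional to $\prod_cf(\lambda_c)$ on the set
\[\{(\lambda,x)\in\mathcal U_0\times\mathcal X_a:\ \lambda+x\in\mathcal U_1\},\]
because the other factors of $J^{\otimes\kappa}$ are constant there. This is exactly the law of $(\Lambda_0,X)$ conditioned on $\Lambda_0+X\in\mathcal U_1$. Property (iii) is thus the first condition in \eqref{eq:ta}.

From \eqref{eq:marg} and \eqref{eq:ta},
\begin{equation}\label{eq:mass}
\pi^{\otimes\kappa}(\mathcal U_1)\ge n^{-3},\qquad\pi_f^{\otimes\kappa}(\mathcal U_0)\ge n^{-3}/2 .
\end{equation}
Adding $X$ raises the total height by $a$, so $\Lambda_j+X\notin\mathcal U_{j+1}$ only if some cell leaves $\mathcal D$. Under $\pi^{\otimes\kappa}$ or $\pi_f^{\otimes\kappa}$, this has probability at most $2\kappa n^{-10}$ by \eqref{eq:exit} and \eqref{eq:marg}. The laws of $\Lambda_1$ and $\Lambda_0$ are obtained by conditioning on the events in \eqref{eq:mass}, which raises the bound to at most $4\kappa n^{-7}\le n^{-5}$. This proves (ii), and it shows that $\mathcal U_2$ is nonempty.

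Finally, for $\lambda\in\mathcal U_0$,
\[|\mathcal U_1|\,p_0(\lambda)=2^a\,\frac{\pi^{\otimes\kappa}(\mathcal U_1)}{\pi_f^{\otimes\kappa}(\mathcal U_0)}\,\prod_{c=1}^\kappa\frac{f(\lambda_c)}{\bar f},\qquad\frac{|\mathcal U_2|}{|\mathcal U_1|}=2^a\,\frac{\pi^{\otimes\kappa}(\mathcal U_2)}{\pi^{\otimes\kappa}(\mathcal U_1)}\le2^\kappa n^3 .\]
In the first expression, $1\le2^a\le2^\kappa$, and the logarithms of the other two factors are $O(\log n)$ and $O(\omega\kappa)$ in absolute value. Both are $o(\kappa)$, so (i) follows. \hfill\IEEEQED

\subsection{Sizes, Powers, and Error Probabilities}\label{sec:err}
We have $|\mathcal L_1|=|\mathcal U_1|(2q)^b\mathsf L_2$. By \eqref{eq:L}, rounding increases each $\mathsf L_1(\lambda)$ by a factor of at most $1+e^{-\kappa}$. Hence $|\mathcal L_0|=(1+o(1))|\mathcal L_1|/\eta$. Since $(1+\frac1{2q})^b\le e^\kappa$, the support of $p_2$ has size at most
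\[|\mathcal U_2|(2q+1)^b\le e^{2\kappa}|\mathcal U_1|(2q)^b\le e^{-\kappa}|\mathcal L_1|\le n^{-2}|\mathcal L_1|.\]
Thus $|\mathcal L_2|\le2n^{-2}|\mathcal L_1|$. To allow for the padding in Section~\ref{sec:gen}, we use only
\begin{equation}\label{eq:L2}
n^{-2}|\mathcal L_1|\le|\mathcal L_2|\le3n^{-2}|\mathcal L_1|.
\end{equation}
The entries chosen in the different slots are independent and uniform. The probabilities $\eta_j$ that an entry belongs to $\mathcal L_j$ therefore satisfy
\begin{equation}\label{eq:eta}
\eta_1=(1+o(1))\eta,\qquad n^{-3}\le\eta_2\le n^{-2}.
\end{equation}

Phases 1 and 2 have total length $2m(\kappa(d+1)+b+2\nu)=O(\omega n)$. Every slot word of every user has energy $O(\kappa d^2\log^2n)$, so by \eqref{eq:cond} these phases use energy $O(\omega^2n)$. The covert users thus meet their power constraints. Phase 3 has length $n-o(n)$ and power $\mathsf P_3-o(1)$, and it supports an overall rate tending to $\frac12\log(1+\mathsf P_3)$ with vanishing error probability.

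In decoding Step 1, the candidate points are at least $\Delta\theta$ apart. Each rounding therefore fails with probability at most $2e^{-\Delta^2\theta^2/8}=2n^{-2}$. In Step 2, two labels of energy $E$ with the same scrambling sequence have squared distance at least $E$, so they are confused with probability at most $e^{-E/8}$. By \eqref{eq:L}, the two labels are decoded incorrectly with probabilities at most $e^{b-2b}$ and $e^{4\kappa-5\kappa}$. Under either hypothesis, and for any $\mathsf r_1,\mathsf r_2$, the probability of an error in Phases 1 and 2 is at most
\[2/n+2m\big(e^{-b}+e^{-\kappa}+\eta_2\big)\to0 .\]

For $\ell\in\{1,2\}$, the message size satisfies
\begin{equation}\label{eq:thr}
\log\mathsf M_\ell\ge ad\log2=\Omega(\omega\kappa d)=\Omega\Big(\frac{\omega^2}{\log n}\sqrt{\frac{n\kappa}m}\Big).
\end{equation}
For $\kappa=\lfloor\omega\sqrt\nu\rfloor$ this is $\Omega(\omega^{17/4}n^{3/4}/\log^{7/4}n)$, which eventually exceeds $n^{3/4}/\log^2n$.

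\subsection{Divergence at the Warden}\label{sec:div}
The next lemma is a second-moment form of the resolvability argument used in covert communication \cite{bloch}.

\begin{lemma}\label{lem:hide}
Let $K,V,O$ be finitely valued random variables, and put $\varepsilon\triangleq\sum_o\max_k\Pr(K=k,O=o)$. Let $E>0$, let $c(v)\in\{\pm1\}^\nu$ for all $v$, and let $N^\nu$ be an independent standard Gaussian vector. There is a map $\mathsf r$ into $\{\pm1\}^\nu$ such that $\tilde Z\triangleq\sqrt{E/\nu}\,c(V)\odot\mathsf r(K)+\sigma N^\nu$ satisfies
\begin{equation}\label{eq:hide}
\KL\big(P_{O\tilde Z}\,\|\,P_O\otimes P_{\sigma N^\nu}\big)\le\log\big(e^{E^2/(2\sigma^4\nu)}+\varepsilon\,e^{E/\sigma^2}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $(K,V)$ and $(K',V')$ be conditionally i.i.d.\ given $O$, and let $U,U'$ be the corresponding noiseless signals. By Jensen's inequality and a Gaussian integral, the divergence is at most $\log\E\exp(\langle U,U'\rangle/\sigma^2)$. Average this expectation over independent uniform choices of the vectors $\mathsf r(k)$. If $K\ne K'$, the exponential has average $\cosh^\nu(E/(\nu\sigma^2))\le e^{E^2/(2\sigma^4\nu)}$. If $K=K'$, which has probability at most $\varepsilon$, it is at most $e^{E/\sigma^2}$. Some map $\mathsf r$ is at least as good as the average.
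\end{IEEEproof}

Let $F_j$ be the warden's output law in one slot when User 3 sends a uniform entry of $\mathcal L_j$ and the covert user is silent. Let $F_j^+$ be the law when the covert user adds its word, with $(x,u)$ uniform. All noiseless slot signals have norm at most $\sqrt n$. By convexity, the divergence between any two output laws generated by such signals is at most $2n/\sigma^2$. In particular,
\begin{equation}\label{eq:22}
\KL(F_2^+\|F_2)\le2n/\sigma^2.
\end{equation}

\textit{Fresh words.} In a uniform entry of $\mathcal L_0$, the vector $\lambda$ has a pmf proportional to $\mathsf L_1(\lambda)$, and this pmf is at least $p_0/(1+e^{-\kappa})$. By Lemma~\ref{lem:flat}(ii), the law of $(\lambda,x)$ is then a mixture that gives weight at least $1-2n^{-5}$ to the law of $(\Lambda_0,X)$ conditioned on $\Lambda_0+X\in\mathcal U_1$. Consider this main component.

The marker and the second label are $\Delta(2y+u)$ and $\psi_2(y,v_2)$. They have exactly the same joint law as in a uniform entry of $\mathcal L_1$. In both cases they are independent of the other two blocks, so they contribute no divergence.

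For the other two blocks, apply Lemma~\ref{lem:hide} with $K=\lambda$, $V=v_1$, $O=\lambda+x$, and $E=16b$, and let $\mathsf r_1$ be the resulting map. By Lemma~\ref{lem:flat}(i) and (ii),
\[\varepsilon\le|\mathcal U_1|\cdot\frac{2\max_\lambda p_0(\lambda)}{|\mathcal X_a|}\le2e^\kappa2^{-ad}.\]
Since $E=O(\kappa)$, we have $E^2/\nu=O(\omega^2)$, and $\varepsilon e^{E/\sigma^2}\to0$ by \eqref{eq:ad}. The right-hand side of \eqref{eq:hide} is thus $o(1)$. Replacing the noisy cell block by $O$ can only increase the divergence. The chain rule and Lemma~\ref{lem:flat}(iii) then bound the divergence of the main component from $F_1$ by $4\omega+o(1)$. By convexity,
\begin{equation}\label{eq:01}
\KL(F_0^+\|F_1)\le4\omega+o(1)+2n^{-5}\cdot2n/\sigma^2=o(1).
\end{equation}

\textit{Used words.} Condition on $\lambda+x\in\mathcal U_2$. This event has probability at least $1-n^{-5}$ and is independent of $(\zeta,u,v_2)$. The pair $O=(\lambda+x,\zeta+u)$ then has law $p_2$. By \eqref{eq:L2}, the corresponding pair in a uniform entry of $\mathcal L_2$ has a pmf of at least $p_2/3$.

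Apply Lemma~\ref{lem:hide} with this $O$, with $K=\lfloor\zeta/2\rfloor$, $V=v_2$, and $E=40\kappa$, and let $\mathsf r_2$ be the resulting map. To compute $\varepsilon$, consider one marker coordinate. The largest joint probability of $\lfloor\zeta_i/2\rfloor$ and $\zeta_i+u_i$ is $1/(2q)$ for each of the $q$ odd values of $\zeta_i+u_i$, and $1/(4q)$ for each of the $q+1$ even values. Therefore
\[\varepsilon=\Big(\frac34+\frac1{4q}\Big)^b\le e^{-b/8}\le e^{-50\kappa/\sigma^2},\]
and the right-hand side of \eqref{eq:hide} is again $o(1)$. Arguing as for fresh words,
\begin{equation}\label{eq:12}
\KL(F_1^+\|F_2)\le\log3+o(1).
\end{equation}

\textit{A whole phase.} Let $B=(B_1,\ldots,B_m)$ record the lists to which the $m$ entries of User 3 belong. Its components are i.i.d.\ with pmf $(\eta_0,\eta_1,\eta_2)$. Under $\mathcal H=1$, obtain $B'$ from $B$ by replacing $B_i$ with $\min\{B_i+1,2\}$, where $i$ is the covert user's slot. Compare the joint law of $B'$ and the outputs under $\mathcal H=1$ with the joint law of $B$ and the outputs under $\mathcal H=0$. By data processing, the chain rule, and convexity, the divergence of the phase is at most
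\begin{equation}\label{eq:phase}
\KL(P_{B'}\|P_B)+\eta_0\KL(F_0^+\|F_1)+\eta_1\KL(F_1^+\|F_2)+\eta_2\KL(F_2^+\|F_2).
\end{equation}
The last three terms vanish by \eqref{eq:eta} and \eqref{eq:22}--\eqref{eq:12}.

For the first term, let $\Pi_j$ be the law of $B$ after a uniformly chosen component is set to $j$. Then $P_{B'}=\eta_0\Pi_1+(\eta_1+\eta_2)\Pi_2$. The likelihood ratio $\Pi_j/P_B$ equals the number of components equal to $j$, divided by $m\eta_j$. Under $\Pi_j$ this number has mean at most $1+m\eta_j$, so Jensen's inequality gives $\KL(\Pi_j\|P_B)\le\log(1+1/(m\eta_j))$. Hence
\[\KL(P_{B'}\|P_B)\le\frac1{m\eta_1}+(\eta_1+\eta_2)\log(1+n^3)=O(\omega).\]
The three phases are independent under both hypotheses, and Phase 3 has the same law under both. Thus $\delta_n$ is at most twice \eqref{eq:phase} and tends to zero. This proves Part (a).

\subsection{Local Randomness}
We now analyze the scheme of Section~\ref{sec:gen}. It uses $\log\mathsf G=2m\log\mathsf g=O(m\kappa)$ nats of randomness, which is at most $\mu_n$ for large $n$. Lemma~\ref{lem:flat}(ii) implies $|\mathcal U_1|\ge|\mathcal X_a|/2\ge2^{ad-1}$. By \eqref{eq:ad}, we get $\mathsf g\le n^{-2}|\mathcal L_1|$, so \eqref{eq:L2} and \eqref{eq:eta} remain true after the padding.

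The entries in the slots are still independent and uniform. The bounds on length, energy, and rounding errors in Section~\ref{sec:err} carry over. So does Section~\ref{sec:div}, where Lemma~\ref{lem:hide} is no longer needed because there are no label blocks.

A correctly recovered fresh or used word leads to an error only if its copies straddle the boundary between two groups. By \eqref{eq:L}, each such word has at most $e^{b+4\kappa}$ copies. The fraction of affected entries is therefore at most $e^{b+4\kappa}/\mathsf g\le e^{-4\kappa}$, and the error probabilities still vanish. Finally, \eqref{eq:thr} becomes $\Omega(\omega^3\sqrt{n\mu_n}/\log^{9/2}n)$, which eventually exceeds $\sqrt{n\mu_n}/\log^5n$. This proves Part (b). \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:conv}}\label{sec:conv}
By symmetry it suffices to treat User 1. We drop the superscripts $n$. The proof first shows that, outside an exceptional event, one observation of the warden reveals only $O(\sqrt n+\log\mathsf G)$ nats about the covert message. It then shows that the average of $r$ such observations leaves only $O(n/r+r)$ nats for the receiver to learn.

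\textit{Step 1: The warden's observation is almost uniform on a set.} Let $V\triangleq X_3+\sigma\tilde N$, so that $V\sim\widehat Q_0^n$. Put $\tau\triangleq\sqrt{8/\gamma}$ and
\[\mathcal B\triangleq\big\{z\in\mathbb R^n:\ \big|\|z\|^2/\sigma^2-n\big|\le\tau\sqrt n\big\},\qquad\mathcal T\triangleq\bigcup_{w_3,c_3}\big(x_3(w_3,c_3)+\mathcal B\big).\]
By Chebyshev's inequality, $\Pr(\sigma\tilde N\notin\mathcal B)\le\gamma/4$. On $\mathcal B$, the density of $\sigma\tilde N$ lies within a factor $e^{\tau\sqrt n/2}$ of $\phi\triangleq(2\pi e\sigma^2)^{-n/2}$. Hence
\[\vol(\mathcal T)\le\mathsf M_3\,\mathsf G\,e^{\tau\sqrt n/2}/\phi .\]
Since $\sigma\le1$, the maximum a posteriori estimate $g_*(V)$ of $W_3$ has error probability at most $P_{e,0}$. Define the event $\mathcal E\triangleq\{g_*(V)=W_3,\ \sigma\tilde N\in\mathcal B\}$. On $\mathcal E$, each value of $V$ is compatible with only one message. For every Borel set $\mathcal R$ we thus have
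\begin{equation}\label{eq:dens}
\Pr(\mathcal E,\,V\in\mathcal R)\le\frac{\phi\,e^{\tau\sqrt n/2}}{\mathsf M_3}\vol(\mathcal R)\le e^{\mu}\,\frac{\vol(\mathcal R)}{\vol(\mathcal T)},\qquad\mu\triangleq\tau\sqrt n+\log\mathsf G .
\end{equation}

\textit{Step 2: Selecting good messages.} Under $\mathcal H=1$, let $\mathcal F\triangleq\mathcal E\cap\{X_1+X_2+V\in\mathcal T\}$, and let $\widehat W_1$ be the receiver's guess of $W_1$. We have $\Pr(\mathcal E)\ge1-P_{e,0}-\gamma/4$ and $\widehat Q_1^n(\mathcal T)\ge1-\gamma/4-\mathbb V(\widehat Q_1^n,\widehat Q_0^n)$. By \eqref{eq:gamma},
\begin{equation}\label{eq:sel}
\Pr(\mathcal F)+\Pr(\widehat W_1=W_1)-1\ge\gamma/2 .
\end{equation}
Fix a value $(s_1,w_2,s_2)$ of $(S_1,W_2,S_2)$ for which \eqref{eq:sel} holds conditionally. Put
\[x(w)\triangleq x_1(w,s_1)+x_2(w_2,s_2),\qquad\mathcal F_w\triangleq\mathcal E\cap\{x(w)+V\in\mathcal T\}.\]
Conditioned further on $W_1=w$, the left-hand side of \eqref{eq:sel} is at most $1$. It is therefore at least $\gamma/4$ on a set $\mathcal M'$ of at least $\gamma\mathsf M_1/4$ messages. For $w\in\mathcal M'$, both $\Pr(\mathcal F_w)$ and the probability of decoding $w$ correctly are at least $\gamma/4$.

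Let $W$ be uniform on $\mathcal M'$ and $Y'\triangleq h_1x(W)+N$. The receiver's output is obtained from $Y'$ by adding a constant and the independent vector $X_3$. Fano's inequality yields
\begin{equation}\label{eq:fano}
\frac\gamma4\log|\mathcal M'|\le I(W;Y')+\log2 .
\end{equation}

\textit{Step 3: Averaging independent observations.} Let $r$ be a positive integer. Given $W=w$, draw $V_1,\ldots,V_r$ independently from the law of $V$ conditioned on $\mathcal F_w$, and independently of $N$. Put $Z_j\triangleq x(W)+V_j$. By \eqref{eq:dens}, the law of $Z_j$ given $W=w$ has density at most $4e^\mu/\gamma$ with respect to the uniform law on $\mathcal T$. Consequently,
\begin{equation}\label{eq:leak}
I(W;Z_1,\ldots,Z_r)\le r\big(\mu+\log(4/\gamma)\big).
\end{equation}
Let $\xi\triangleq\frac1r\sum_jV_j-\E V$. Subtracting $h_1(\frac1r\sum_jZ_j-\E V)$ from $Y'$ leaves $N-h_1\xi$. The Gaussian maximum-entropy bound then gives
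\begin{equation}\label{eq:rest}
I(W;Y'|Z_1,\ldots,Z_r)\le\frac12\log\det\big(\mathrm I+h_1^2\,\E[\xi\xi^{\mathsf T}]\big).
\end{equation}

Conditioning on $\mathcal F_w$ introduces a bias $\bar v_w\triangleq\E[V|\mathcal F_w]-\E V$, which averaging does not remove. We control it through the positive definite matrix $\Sigma\triangleq\frac4\gamma\operatorname{Cov}(V)$, whose trace is at most $4n(\mathsf P_3+1)/\gamma$. Since $\Pr(\mathcal F_w)\ge\gamma/4$,
\[\bar v_w\bar v_w^{\mathsf T}+\operatorname{Cov}(V|\mathcal F_w)=\E\big[(V-\E V)(V-\E V)^{\mathsf T}\,\big|\,\mathcal F_w\big]\preceq\Sigma .\]
It follows that $\bar v_w^{\mathsf T}\Sigma^{-1}\bar v_w\le1$ and $\E[\xi\xi^{\mathsf T}]\preceq\Sigma/r+\E[\bar v_W\bar v_W^{\mathsf T}]$. Let $\Gamma\triangleq\mathrm I+h_1^2\Sigma/r$, and notice that $h_1^2\Gamma^{-1}\preceq r\Sigma^{-1}$. By monotonicity and concavity of $\log\det$,
\begin{equation}\label{eq:det}
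\log\det\big(\mathrm I+h_1^2\,\E[\xi\xi^{\mathsf T}]\big)\le\log\det\Gamma+h_1^2\,\E\big[\bar v_W^{\mathsf T}\Gamma^{-1}\bar v_W\big]\le\frac{h_1^2\tr\Sigma}r+r .
\end{equation}
The mutual information $I(W;Y')$ is at most the sum of the left-hand sides of \eqref{eq:leak} and \eqref{eq:rest}. Combining \eqref{eq:fano}--\eqref{eq:det}, we obtain
\begin{equation}
\frac\gamma4\log\frac{\gamma\mathsf M_1}4\le r\Big(\mu+\log\frac4\gamma+\frac12\Big)+\frac{2h_1^2(\mathsf P_3+1)\,n}{\gamma\,r}+\log2 .
\end{equation}
Choosing $r=\big\lceil\sqrt{n/(\sqrt n+\log\mathsf G)}\,\big\rceil$ and using $\log\mathsf G\le n$ proves \eqref{eq:conv}.

\textit{Step 4: The case $h_1=1$.} The quantities in \eqref{eq:gamma} depend only on the marginal laws of the two noises. We may thus take $N=\sigma\tilde N+\sqrt{1-\sigma^2}\,N''$ with an independent standard Gaussian vector $N''$. For the fixed $(s_1,w_2,s_2)$, the guess $\widehat W_1$ is then generated from $z=x(W_1)+V$ by a kernel $g(w|z)$. By \eqref{eq:sel} and \eqref{eq:dens},
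\[\frac\gamma2\le\Pr(\mathcal F,\ \widehat W_1=W_1)\le\frac1{\mathsf M_1}\sum_w\int_{\mathcal T}g(w|z)\frac{e^\mu}{\vol(\mathcal T)}\,\mathrm dz\le\frac{e^\mu}{\mathsf M_1}.\]
Hence $\log\mathsf M_1\le\mu+\log(2/\gamma)$, which is the last claim. \hfill\IEEEQED

\section{Summary and Discussion}
A warden who can decode the non-covert message can be polynomially weaker than a warden who is given it. On the Gaussian MAC with $\sigma\le1$, non-integer normalized gains, and a deterministic non-covert encoder, the former permits $n^{3/4+o(1)}$ covert nats and the latter only $O(\sqrt n)$. Up to logarithmic factors, the throughput is the geometric mean of two resources. One is the energy of the non-covert user. The other is the entropy that the warden cannot account for, to which its own noise contributes about $\sqrt n$ nats and local randomness contributes $\log\mathsf G$.

The result is asymptotic, and the constants in the construction are large. The scheme needs exact knowledge of the gains and a non-covert codebook designed for the purpose. It also uses the average error criterion, since reserve words are not decoded. Two questions remain open: the exact order within the factor $\log^2n$ between our bounds for $\mathsf G=1$, and the exponent for integer gains $h_\ell\notin\{0,1\}$, for which we have only the upper bound \eqref{eq:conv}.

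\end{document}
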